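# The Critical Localization Rate for Wavelet Compression in Magnetoencephalography (MEG)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the magnetic fields generated by a dyadic orthonormal wavelet basis of $L_2(\mathbb R^3)$ can decay. For bases with $7r$ generators, these fields can be integrable against $e^{a|x|}$ if and only if $a<a_r$, where $a_r/2\pi$ is the radius of the smallest circle through $r+1$ points of $\mathbb Z^3$. In particular $a_1=\pi$, $a_2=a_3=\sqrt2\,\pi$, and $a_r$ grows faster than every power of $r$. The same threshold governs the entries of the MEG matrix of Fornasier and Pitolli in the interior of the brain. Below it, there are smooth orthonormal wavelets for which these entries decay doubly exponentially in the level $j$. If a basis and its dual are localized at the threshold or above, the decay is exactly a power of $2^{-j}$, for every sensor array. For compactly supported orthonormal bases with seven generators, this power is at most linear in the size of the support, so Daubechies wavelets are optimal up to a constant factor.

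**AMS subject classification:** 65T60, 42C40, 65J22, 32E10, 11P21

**Key Words:** Magnetoencephalography, Matrix compression, Wavelets, Harmonic moments, Lattice points on circles

## 1 Introduction

Magnetoencephalography (MEG) seeks to recover the currents in the brain from their magnetic field outside the head. Fornasier and Pitolli [6] expand the current in wavelets and reconstruct it by thresholded Landweber iterations. Each iteration applies the normal matrix $\mathcal M$ of the Biot-Savart operator, so the scheme depends on the compressibility of $\mathcal M$. Following the methods of [13], they show in [6, Theorem 6.2] that wavelets with vanishing moments up to degree $d^*$ give entries of size $O(2^{-(j+j')(5/2+d^*)})$ between the levels $j$ and $j'$.

This estimate uses only the smoothness of the kernel. But the kernel is also harmonic, and a wavelet which is the Laplacian of a localized function has an equally localized field. Wavelets of this form arise from polyharmonic splines [10, 12, 15] and belong to the operator-like wavelets of [9]. Exponential decay at *some* positive rate is a known feature of the spline constructions of integer order. To our knowledge, the best possible rate has not been determined.

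Our goal is to determine it. We consider dyadic wavelet bases of $L_2(\mathbb R^3)$ with $7r$ generators, the number which corresponds to $r$ scaling functions. We prove that the fields of an orthonormal basis can be integrable against $e^{a|x|}$ exactly when no circle of radius at most $a/2\pi$ contains $r+1$ lattice points. The obstruction also applies to biorthogonal bases with an equally localized dual, and it does not presuppose a multiresolution analysis. It shows how far [6, Theorem 6.2] can be improved within this class, for wavelets located in the interior of the brain. Boundary-adapted wavelets are not considered.

The lower bound combines the rank argument of Lemarié-Rieusset [11] and Auscher [1] with the aliasing of complex null vectors. The matching examples require unitary filter banks which are holomorphic in a prescribed tube and take prescribed values on a cone. Analytic unitary families play a similar role for Wannier functions [3]. We obtain ours by homotopies, in the spirit of the Oka-Grauert principle [7], but the only deep result of complex analysis that we use is Cartan's Theorem B.

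Section 2 recalls the model. Section 3 states the main theorem and proves the lower bound. Section 4 solves the interpolation problem for the filters, and Section 5 turns the filters into wavelets by a convergent iteration. The consequences for $\mathcal M$ are drawn in Section 6.

## 2 The MEG Model in Wavelet Coordinates

Let the brain be a bounded open set $V_0\subset\mathbb R^3$, and let the sensors be nonzero points $x_1,\dots,x_N\notin\overline{V_0}$, with $N\ge1$. Put $\mathbf e(x)=x/|x|$. In the spherical model of [6], the $\ell$-th component $f$ of the current contributes

$$A_{\ell,k}f=\int_{V_0}h_{\ell,k}f\,dy,\qquad h_{\ell,k}(y)=\frac{\mu_0}{4\pi}\left(\frac{\mathbf e(x_k)\times(x_k-y)}{|x_k-y|^3}\right)_\ell$$

to the $k$-th measurement. The matrix to be compressed is

$$\mathcal M_{(\lambda,\ell),(\lambda',\ell')}=\sum_{k=1}^N(A_{\ell,k}\psi_\lambda)(A_{\ell',k}\psi_{\lambda'}).\tag{2.1}$$

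Given real functions $\psi^1,\dots,\psi^{7r}\in L_2(\mathbb R^3)$ and an index $\lambda=(j,m,\gamma)$ with $j\in\mathbb Z$, $m\in\mathbb Z^3$, we write

$$\psi_\lambda(x)=2^{3j/2}\psi^\gamma(2^jx-m),\qquad|\lambda|=j,\qquad y_\lambda=2^{-j}m.$$

Two such families $(\psi^\gamma)$, $(\tilde\psi^\gamma)$ form a *wavelet pair of multiplicity $r$* if $(\psi_\lambda)$ and $(\tilde\psi_\lambda)$ are biorthogonal Riesz bases of $L_2(\mathbb R^3)$. Orthonormal bases are the case $\tilde\psi^\gamma=\psi^\gamma$.

For a constant vector $\mathbf v$, the magnetic field of the current $\psi\mathbf v$ is $\mu_0\,\mathbf v\times E\psi$, where

$$E\psi(x)=\frac1{4\pi}\int_{\mathbb R^3}\frac{x-y}{|x-y|^3}\,\psi(y)\,dy,\qquad\widehat{E\psi}(\xi)=-\frac{i\xi}{|\xi|^2}\hat\psi(\xi).\tag{2.2}$$

**Notation.** We use $\hat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$. The dot product is bilinear, and $e_1,e_2,\dots$ are coordinate vectors. We set

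$$Q(\zeta)=\zeta\cdot\zeta,\qquad\mathcal C=\{\zeta\in\mathbb C^3:Q(\zeta)=0\},\qquad T_a=\{\zeta\in\mathbb C^3:|\operatorname{Im}\zeta|<a\}.$$

*Periodic* means $2\pi\mathbb Z^3$-periodic, and $\varrho(\xi)=\operatorname{dist}(\xi,2\pi\mathbb Z^3)$. Two distinct points of $\mathcal C$ are *aliases* if they are congruent modulo $2\pi\mathbb Z^3$. Circles enter the problem because

$$\xi+i\eta\in\mathcal C\iff|\xi|=|\eta|\ \text{ and }\ \xi\cdot\eta=0.\tag{2.3}$$

## 3 The Critical Decay Rate

For $k\ge2$, let $R(k)$ be the least radius of a circle in $\mathbb R^3$ containing at least $k$ points of $\mathbb Z^3$. Define

$$a_r=2\pi R(r+1).$$

**Theorem 3.1.** *Let $r\ge1$ and $a>0$.*

*(i) If a wavelet pair of multiplicity $r$ satisfies $e^{a|x|}E\psi^\gamma\in L_1$ and $e^{a|x|}\tilde\psi^\gamma\in L_1$ for all $\gamma$, then $a<a_r$. For an orthonormal basis the first condition alone suffices.*

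*(ii) Let $a<a_r$ and $\beta,d^*\in\mathbb N$. There is an orthonormal wavelet basis of multiplicity $r$, with vanishing moments up to degree $d^*$, such that*

$$\psi^\gamma=\Delta\theta^\gamma,\qquad E\psi^\gamma=\nabla\theta^\gamma,\qquad|\partial^\alpha\theta^\gamma(x)|\le Ce^{-a|x|}\quad(|\alpha|\le\beta+2)$$

*for some $\theta^\gamma\in C^{\beta+2}(\mathbb R^3)$.*

Applying (ii) with a slightly larger rate shows that (i) is exact. We first describe the thresholds. The divisor argument below is classical.

**Proposition 3.2.** *We have $a_1=\pi$ and $a_2=a_3=\sqrt2\,\pi$. Moreover, $\log a_r\asymp\log r\,\log\log r$ as $r\to\infty$.*

*Proof.* Clearly $R(2)=1/2$. Among three lattice points, two are at distance at least $\sqrt2$. The unit square then gives $R(3)=R(4)=1/\sqrt2$.

Let $m$ be the product of the first $s$ primes congruent to $1$ modulo $4$. Then $\log m=O(s\log s)$, and $x^2+y^2=m$ has $4\cdot2^s$ integer solutions [8]. This gives the upper estimate.

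Conversely, suppose that a circle with center $c$ and radius $R$ contains distinct lattice points $0,u,v$. Put $D=|u\times v|^2$ and $u'=(u\times v)\times u$. By Cramer's rule, $2Dc\in\mathbb Z^3$. For each lattice point $x$ on the circle, the integer vector $y=2D(x-c)$ is determined by $(y\cdot u',y\cdot u)$, and

$$(y\cdot u')^2+D(y\cdot u)^2=4D^3|u|^2R^2=:m\le(2R)^{16}.$$

The ring of integers of $\mathbb Q(\sqrt{-D})$ has at most six units, and its number of ideals of norm $m$ is at most the number of divisors of $m$. The latter is $\exp(O(\log m/\log\log m))$ [8]. This gives the lower estimate. □

The obstruction is contained in the next lemma.

**Lemma 3.3.** *Consider a wavelet pair of multiplicity $r$ whose Fourier transforms are holomorphic in $T_{a_r}$ and continuous on its closure, with $\hat\psi^\gamma(0)=0$. There are a set $\mathcal S\subset\mathbb Z^3$ of $r+1$ points and a vector $\zeta$ with $|\operatorname{Im}\zeta|=a_r$ such that $\zeta^{(k)}:=\zeta+2\pi k\in\mathcal C$ for $k\in\mathcal S$, and such that the matrix*

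$$Z_{kl}(\zeta)=\sum_\gamma\sum_{\substack{j\ge0\\k-l\in2^j\mathbb Z^3}}\hat\psi^\gamma(2^{-j}\zeta^{(k)})\;\overline{\hat{\tilde\psi}{}^\gamma\big(2^{-j}\overline{\zeta^{(l)}}\big)},\qquad k,l\in\mathcal S,\tag{3.1}$$

*has the eigenvalue $1$.*

*Proof.* Take a circle of radius $R=R(r+1)$ through a set $\mathcal S$ of $r+1$ lattice points. Let $c$ be its center and $\mathbf n$ a unit normal to its plane. By (2.3), the vector $\zeta=2\pi(-c+iR\mathbf n)$ has the stated geometric properties.

The projection $f\mapsto f-\sum_{|\lambda|\ge0}\langle f,\tilde\psi_\lambda\rangle\psi_\lambda$ commutes with integer translations. It therefore acts on the sequences $(\hat f(\xi+2\pi k))_{k\in\mathbb Z^3}$ by idempotents $P(\xi)$, for almost every real $\xi$. Poisson summation on each level gives $P(\xi)_{kl}=\delta_{kl}-Z_{kl}(\xi)$, where (3.1) is now used for all $k,l\in\mathbb Z^3$.

Dual wavelet frames satisfy, for all $m\in\mathbb Z^3$ and almost all $\xi$, the identities [2]

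$$\sum_\gamma\sum_{j\in\mathbb Z:\ 2^jm\in\mathbb Z^3}\hat\psi^\gamma(2^j\xi)\,\overline{\hat{\tilde\psi}{}^\gamma(2^j(\xi+2\pi m))}=\delta_{m0}.$$

Consequently

$$P(\xi)=\sum_\gamma\sum_{j\ge1}\omega_{\gamma j}\tilde\omega_{\gamma j}^{\,*},\qquad\omega_{\gamma j}=\big(\hat\psi^\gamma(2^j(\xi+2\pi k))\big)_k,$$

with $\tilde\omega_{\gamma j}$ defined in the same way. The mean of $\|\omega_{\gamma j}\|^2$ over $[0,2\pi]^3$ is $8^{-j}\|\psi^\gamma\|_2^2$. Hence $P(\xi)$ is almost everywhere of trace class, and its rank equals its trace. The mean of the trace is

$$\sum_\gamma\sum_{j\ge1}8^{-j}\langle\psi^\gamma,\tilde\psi^\gamma\rangle=r.$$

So the rank is at most $r$ on a set of positive measure, and the minor $\det(\delta_{kl}-Z_{kl})_{k,l\in\mathcal S}$ vanishes there.

Since $\hat\psi^\gamma(0)=0$, the series (3.1) converge locally uniformly on $\overline{T_{a_r}}$. The minor is thus holomorphic in the tube and continuous on its closure. It vanishes identically, and in particular at $\zeta$. □

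*Proof of Theorem 3.1(i).* Suppose that $a\ge a_r$. The function $\widehat{E\psi^\gamma}$ is holomorphic in $T_{a_r}$ and continuous on the closure. By (2.2), so is $\hat\psi^\gamma=i\zeta\cdot\widehat{E\psi^\gamma}$. The same holds for the dual wavelets under either hypothesis.

The identity $Q\,\widehat{E\psi^\gamma}=-i\zeta\,\hat\psi^\gamma$ extends to the closed tube. It shows that $\hat\psi^\gamma=0$ on $\mathcal C\cap\overline{T_{a_r}}$, the origin being included by continuity. The matrix of Lemma 3.3 is therefore zero, a contradiction. □

## 4 Filter Banks With Constraints on the Null Cone

Fix $0<b<a_r$ and write $T=T_b$. By (2.3), each congruence class contains at most $r$ points of the compact set $\mathcal C\cap\overline T$. Aliases in this set differ by $2\pi l$ with $l$ in

$$\mathcal L=\{l\in\mathbb Z^3:0<\pi|l|\le b\}.$$

For $l\in\mathcal L$ put

$$L_l(\zeta)=\zeta\cdot l+\pi|l|^2,\qquad\Gamma_l=\{\zeta\in\mathcal C:\zeta+2\pi l\in\mathcal C\}=\mathcal C\cap\{L_l=0\}.$$

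The $\Gamma_l$ are smooth irreducible conics in distinct planes.

Both $T$ and $T/2\pi\mathbb Z^3$ are Stein manifolds: the first is convex, and the second is biholomorphic to a logarithmically convex Reinhardt domain in $(\mathbb C\setminus\{0\})^3$. Cartan's Theorem B says that coherent analytic sheaves on a Stein manifold have no higher cohomology. In particular, holomorphic functions extend from closed complex submanifolds [7].

For a matrix function $F$ put $F^\sharp(\zeta)=F(-\zeta)^T$. We call $F$ *real* if $F(-\bar\zeta)=\overline{F(\zeta)}$, as holds for Fourier transforms of real functions. In this case $F^\sharp=F^*$ on $\mathbb R^3$. A square matrix function is *unitary* if $F^\sharp F=I$, and *skew* if $F^\sharp=-F$.

**Definition 4.1.** *A real holomorphic map $F:T\to\mathbb C^d$ is **admissible** if $F^\sharp F=1$ on $T$ and $F^\sharp(\zeta')F(\zeta)=0$ for all aliases $\zeta,\zeta'\in\mathcal C\cap T$. A **path** is a map $u_t(\zeta)$, holomorphic in $(\zeta,t)\in T\times\mathbb C$, which is admissible for real $t$. Two maps are **connected** if a finite chain of paths, each run from $t=0$ to $t=1$, joins them.*

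Multiplication by a real, periodic, unitary holomorphic matrix preserves admissibility.

We need a canonical rotation between nearby real vector functions $x,y$ with $x^\sharp x=y^\sharp y=1$. Set

$$B=yx^\sharp+(I-yy^\sharp)(I-xx^\sharp),\qquad\Omega(x,y)=\log\big(B(B^\sharp B)^{-1/2}\big),\tag{4.1}$$

using the power series at $I$. We have $B=I$ if $x=y$, and always $Bx=y$ and $B^\sharp y=x$. Hence $\Omega(x,y)$ is real and skew, $e^{\Omega(x,y)}x=y$, and $\Omega(x,x)=0$.

**Proposition 4.2.** *There is an admissible map $F:T\to\mathbb C^r$.*

*Proof.* If $\mathcal L$ is empty, take $F=e_1$. Otherwise $r\ge2$. Let $\Sigma$ be the finite set of points of $\overline T$ lying on two or more conics $\Gamma_l$. It is the union of the congruence classes of $\mathcal C\cap\overline T$ with at least three points, so it is empty unless $r\ge3$. Put $\kappa=2\#\mathcal L$. We deform the constant map $e_1$ first on $\Sigma$, then on the conics, and finally on $T$.

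*Step 1: the multiple points.* For each class in $\Sigma$, of cardinality $k\le r$, choose orthonormal vectors $x_z\in\mathbb C^r$, indexed by its points, whose sum is $\sqrt k\,e_1$. We can arrange that

$$x_{\bar z}=x_z,\qquad x_{-z}=\overline{x_z}.\tag{4.2}$$

Indeed, $z\mapsto\bar z$ and $z\mapsto-z$ change the imaginary part, and hence the class. If $z\mapsto-\bar z$ preserves a class, it pairs off its points, because $\operatorname{Re}z\ne0$. In that case we assign the vectors $(e_{2n-1}\pm ie_{2n})/\sqrt2$ to the pairs, and move their sum to $\sqrt k\,e_1$ by a real rotation.

For $0\le t\le1$ put

$$x_z(t)=t\,(x_z-k^{-1/2}e_1)+(1-t^2+t^2/k)^{1/2}e_1.$$

These unit vectors satisfy (4.2) and start at $e_1$. Within a class, their mutual Hermitian products equal $1-t^2$.

*Step 2: the conics.* Fix one $l$ from each pair $\pm l\in\mathcal L$. The conic $\Gamma_l$ is invariant under conjugation and under $\iota\zeta=-\zeta-2\pi l$. For $z\in\Sigma\cap\Gamma_l$ and $z'=z+2\pi l$, the vectors

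$$m_z(t)=\frac{x_z(t)+x_{z'}(t)}{(4-2t^2)^{1/2}},\qquad n_z=\frac{x_z-x_{z'}}{i\sqrt2}$$

are orthonormal, and $m_z(0)=e_1$. They are unchanged under $z\mapsto\bar z$ and conjugated under $z\mapsto\iota z$.

Choose piecewise smooth curves $g_z:[-1,1]\to U(r)$ with $g_z(-1)=I$ such that

$$g_z(t)e_1=e_1\quad(t\le0),\qquad g_z(t)e_1=m_z(t),\quad g_z(t)e_2=n_z\quad(t\ge0).$$

We can require $g_{\bar z}=g_z$ and $g_{\iota z}=\overline{g_z}$. The only constraint arises when $\iota z=\bar z$. Then $m_z$ and $n_z$ are real, and we choose the curve in $SO(r)$, which is possible since $r\ge3$. With $\tau(t)=(1-t^2/2)^{1/2}e_1+i\,2^{-1/2}t\,e_2$ we have

$$g_z(t)\tau(t)=x_z(t),\qquad g_z(t)\overline{\tau(t)}=x_{z'}(t)\qquad(0\le t\le1).$$

Take polynomials $\chi_z$ such that $\chi_z-\delta_{zw}$ vanishes to order $\kappa$ at every $w\in\Sigma\cap\Gamma_l$. By averaging, we may assume $\chi_{\iota z}(\iota\zeta)=\chi_z(\zeta)=\overline{\chi_{\bar z}(\bar\zeta)}$. Solve the linear equation

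$$\dot g=Xg,\qquad g(\zeta,-1)=I,\qquad X(\zeta,t)=\sum_z\chi_z(\zeta)\,\dot g_z(t)g_z(t)^{-1}.$$

The solution is entire in $\zeta$, agrees with $g_z$ up to $O(|\zeta-z|^\kappa)$, and satisfies $g(\zeta,0)e_1=e_1$. Since $X(\bar\zeta)^*=X(\iota\zeta)^T=-X(\zeta)$, we also have

$$g(\bar\zeta)^*g(\zeta)=g(\iota\zeta)^Tg(\zeta)=I,\qquad g(\iota\bar\zeta)=\overline{g(\zeta)}.\tag{4.3}$$

For $\zeta\in\Gamma_l$ and $0\le t\le1$ define

$$f_t(\zeta)=g(\zeta,t)\tau(t),\qquad f_t(\zeta+2\pi l)=g(\zeta,t)\overline{\tau(t)}.$$

Along every conic through $z\in\Sigma$ we have $f_t=x_z(t)+O(|\zeta-z|^\kappa)$. Thus $f_t$ is well defined on $\Gamma=\overline T\cap\bigcup_{l\in\mathcal L}\Gamma_l$, and $f_0=e_1$. By (4.3), $f_t$ is real and $f_t^\sharp f_t=\bar\tau^T\tau=1$. For aliases, (4.3) gives

$$f_t^\sharp(\zeta')f_t(\zeta)=\tau^T\tau=\bar\tau^T\bar\tau=1-t^2.$$

*Step 3: extension to the tube.* Let $\varphi$ be a function on $\Gamma\cap T$ which is holomorphic on each conic and equals $\varphi(z)+O(|\zeta-z|^\kappa)$ at each $z\in\Sigma\cap T$. We claim that it extends holomorphically to $T$.

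After subtracting a polynomial, we may assume that $\varphi$ vanishes to order $\kappa$ at these points. On $\Gamma_l\cap T$ the polynomial $\Pi_l=\prod_{l'\ne l}L_{l'}$ vanishes only in $\Sigma$, and to order at most $\kappa$. So $\varphi/\Pi_l$ extends from $\Gamma_l\cap T$ to a holomorphic function $\varphi_l$ on $T$. The sum $\sum_l\Pi_l\varphi_l$ extends $\varphi$.

By compactness there is a partition $0=t_0<\dots<t_n=1$ so fine that $\Omega_i=\Omega(f_{t_{i-1}},f_{t_i})$ is defined on $\Gamma$. The claim applies to the entries of $\Omega_i$. Averaging over the two symmetries makes the extensions real and skew. Then $F=e^{\Omega_n}\cdots e^{\Omega_1}e_1$ is real, satisfies $F^\sharp F=1$, and equals $f_1$ on $\Gamma\cap T$. It is therefore admissible. □

The map $F$ will be the restriction to $\mathcal C$ of the Fourier transform of the scaling functions. For this it must be compatible with refinement. Define the polyphase vector $p(\zeta)=8^{-1/2}(e^{-i\nu\cdot\zeta/2})_{\nu\in\{0,1\}^3}$. It satisfies

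$$p^\sharp(\zeta+2\pi k)\,p(\zeta+2\pi l)=\begin{cases}1,&k\equiv l\pmod2,\\0,&\text{otherwise.}\end{cases}\tag{4.4}$$

**Proposition 4.3.** *If $F:T\to\mathbb C^r$ is admissible, then*

$$v(\zeta)=p(\zeta)\otimes F(\zeta/2),\qquad w(\zeta)=e_1\otimes F(\zeta)=(F(\zeta),0)$$

*are connected admissible maps into $\mathbb C^{8r}$.*

*Proof.* Consider aliases $\zeta$ and $\zeta+2\pi l$. If $l\notin2\mathbb Z^3$, the required orthogonality for $v$ follows from (4.4). If $l\in2\mathbb Z^3$, the halves of the two points are aliases, and it follows from the admissibility of $F$. Hence $v$ is admissible.

For $i=1,2,3$ let $P_i$ be the product of the $L_l$ with $l\in\mathcal L$ and $l\equiv e_i\pmod2$. It is an even polynomial with real coefficients. The polynomials $P_1,P_2,P_3,Q$ have no common zero. Indeed, three integer vectors congruent to $e_1,e_2,e_3$ are linearly independent, so the corresponding planes meet in a nonzero real point.

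By the Nullstellensatz there are polynomial multiples $\alpha_i$ of $P_i$ with $\alpha_1+\alpha_2+\alpha_3=\pi/2$ on $\mathcal C$. By averaging, we take them even and with real coefficients. Put $n(\vartheta)=(0,\sin\vartheta,\cos\vartheta)^T$ and $Y(\vartheta)=n(\vartheta)e_1^T-e_1n(\vartheta)^T$, so that

$$e^{sY(\vartheta)}e_1=\cos s\;e_1+\sin s\;n(\vartheta).$$

Define even entire functions by

$$(c_1,c_2,c_3)^T=e^{\alpha_2Y(\alpha_1+\alpha_2)}\,e^{\alpha_3Y(\alpha_2)}e_1.$$

They satisfy $c_1^2+c_2^2+c_3^2=1$. At a point of $\mathcal C$, this vector equals

- $n(\alpha_2)$ if $\alpha_1=0$;
- $\cos\alpha_3\,e_1+\sin\alpha_3\,e_3$ if $\alpha_2=0$;
- $\cos\alpha_2\,e_1+\sin\alpha_2\,e_2$ if $\alpha_3=0$.

Thus $c_i=0$ on $\Gamma_l$ whenever $l\in\mathcal L$ and $l\equiv e_i\pmod 2$.

Set $c(\zeta)=\sum_ic_i(\zeta)\,p(\zeta+2\pi e_i)$. This map is real and entire. By (4.4), we have $c^\sharp c=1$ and $p^\sharp c=0$ everywhere, and $p^\sharp(\zeta')c(\zeta)=0$ for aliases in $T$. Transposing and changing the signs of the arguments gives the same relations with $p$ and $c$ exchanged. Therefore

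$$\cos(\pi t/2)\,v+\sin(\pi t/2)\;c\otimes F$$

is a path from $v$ to $c\otimes F$. Follow it by the path $c((1-t)\zeta)\otimes F(\zeta)$, and then rotate the real unit vector $c(0)$ to $e_1$. □

Fix $K\in\mathbb N$, and write $x\approx y$ if $x-y=O(|\zeta|^{K+1})$ at the origin. Let $x,y$ be real holomorphic germs at $0$ with $x^\sharp x=y^\sharp y=1$ and $x(0)=y(0)$. Expand $\Omega(x,y)$ in powers of $\sin\zeta_1,\sin\zeta_2,\sin\zeta_3$, truncate at degree $K$, and exponentiate. The result $\sigma(x,y)$ is entire, real, periodic and unitary, and

$$\sigma(x,y)\,x\approx y,\qquad\sigma(x,y)=I\ \text{ if }x\approx y.\tag{4.5}$$

Since $B(0)=I$ in (4.1), the coefficients of the truncation are polynomials in the Taylor coefficients of $x$ and $y$.

The next result realizes a connection by a filter which is almost trivial at real frequencies.

**Proposition 4.4.** *Let $u,w$ be connected admissible maps with $u\approx w$. For every $\varepsilon>0$ there is a real, periodic, unitary holomorphic matrix $G$ on $T$ such that*

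$$Gu=w\ \text{ on }\mathcal C\cap T,\qquad\|G(\xi)-I\|\le\varepsilon\varrho(\xi)^K\ \text{ on }\mathbb R^3.$$

*Proof. Step 1: freezing the Taylor polynomial.* Let $u_t$ run through the connecting paths, and put $x=u_t(0)$. Solve $\dot O=-O(\dot xx^T-x\dot x^T)$ along them, starting from $I$. Then $Ox$ is constant. The paths $O_tu_t$ end at $Ow$, where $O$ is a rotation fixing $w(0)$. Write $O=e^Y$, with $Y$ real and antisymmetric and $Yw(0)=0$, and append the path $e^{(1-t)Y}w$.

We may thus assume that $u_t(0)$ is constant. Now replace $u_t$ by $\sigma(u_t,u)u_t$. By (4.5), the two ends of the chain do not move, and $u_t\approx u$ throughout. Since the matrices $G$ of successive paths can be multiplied, it suffices to treat a single path with $\dot u_t\approx0$.

*Step 2: a periodic generator.* We seek a holomorphic matrix $A(\zeta,t)$ on $(T/2\pi\mathbb Z^3)\times\mathbb C$ such that

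$$Au_t=\dot u_t\ \text{ and }\ u_t^\sharp A=-\dot u_t^\sharp\ \text{ on }\mathcal C\cap T,\qquad A\approx0.\tag{4.6}$$

We first solve (4.6) near a point $(\zeta_0,t_0)$. Only the finitely many $l$ with $\zeta_0+2\pi l\in\mathcal C$ matter. If there are none, take $A=0$. Otherwise, for these $l$, let $V$ have the columns $u_t(\zeta+2\pi l)$, let $U$ have the rows $u_t^\sharp(\zeta+2\pi l)$, and let $\mathbf Q$ be diagonal with entries $Q_l=Q(\zeta+2\pi l)$.

For $k\ne l$, the differentials of $Q_k$ and $Q_l$ are independent at $\zeta_0$, because parallel null vectors cannot have a nonzero real difference. The orthogonality relations of Definition 4.1 persist for complex $t$. So $(UV)_{kl}$ lies in the ideal generated by $Q_k$ and $Q_l$. Hence

$$UV=I+\mathbf QN_1+N_2\mathbf Q$$

with holomorphic matrices $N_1,N_2$. Near $(\zeta_0,t_0)$ define

$$V'=V-V(UV)^{-1}N_2\mathbf Q,\qquad U'=(I+\mathbf QN_1)^{-1}U.$$

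Then $U'V'=I$. On $\{Q_l=0\}$, the $l$-th column of $V'$ and the $l$-th row of $U'$ agree with those of $V$ and $U$. The matrix

$$A=\dot V'U'-V'\dot U'+V'\dot U'V'U'$$

satisfies $AV'=\dot V'$ and $U'A=-\dot U'$, which gives the conditions on the cone. At $\zeta_0=0$ only $l=0$ occurs, and we take $N_1=N_2=0$. Then also $A\approx0$.

The solutions of the homogeneous version of (4.6) form a coherent sheaf, since locally they are the kernel of a morphism of coherent sheaves. By Cartan's Theorem B, the local solutions can be corrected to a global one. The commuting involutions $A\mapsto-A^\sharp$ and $A\mapsto\overline{A(-\bar\zeta,\bar t)}$ preserve (4.6). After averaging, $A$ is real and skew for real $t$.

*Step 3: damping.* The function

$$q(\zeta)=\prod_{l\in\mathbb Z^3}\big(1-e^{-Q(\zeta+2\pi l)}\big)$$

is entire, even and periodic. It vanishes on $\mathcal C$ and is positive on $\mathbb R^3\setminus2\pi\mathbb Z^3$. For $M>0$ solve

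$$\dot G_t=e^{-Mq}A\,G_t,\qquad G_0=I.$$

The solution is holomorphic, real, periodic and unitary. On the cone, $G_tu_0$ and $u_t$ solve the same initial value problem, so $G_1u=w$ there. For real $\xi$,

$$\|G_1(\xi)-I\|\le Ce^{-Mq(\xi)}\varrho(\xi)^{K+1},$$

with $C$ independent of $M$. Finally, $\varrho\,e^{-Mq}\to0$ uniformly on $\mathbb R^3$ as $M\to\infty$. □

## 5 A Convergent Construction of the Wavelets

Let $a<b'<b<a_r$. Choose a multiple $K$ of $4$ with $K>d^*$ and $K\ge12$, so large that $s=K/4$ satisfies

$$b'\,\frac{s-\beta-4}{s+2}\ge a.\tag{5.1}$$

We start from the univariate Daubechies filters with $2K$ vanishing moments and recall three of their properties.

- The low-pass filter satisfies $|m_0(\omega)|^2+|m_0(\omega+\pi)|^2=1$ and $|m_0(\omega)|^2=(1-y)^{2K}P(y)$. Here $y=\sin^2(\omega/2)$, and $P$ has degree $2K-1$ and positive coefficients [4, Chapter 6].
- For large $K$ the Hölder regularity of the scaling function exceeds $0.4K$ [4, Section 7.1]. We take $K$ so large that this function lies in $C^s$.
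- Like every real $2\times2$ paraunitary Laurent polynomial, the polyphase matrix is a product of constant rotations and matrices $\operatorname{diag}(z^k,\pm z^{k'})$ [14].

After integer translations of the scaling function and the wavelet, and possibly a change of sign of the wavelet, the product of the diagonal factors is $I$. Scaling the rotation angles to zero then deforms the polyphase matrix to $I$ through paraunitary matrices.

Let $\phi$ be the trivariate tensor product scaling function, and put $D=\operatorname{diag}(r,1,1)$. Let $\Phi_0$ be the column of the functions $\sqrt r\,\phi(Dx-ke_1)$, $0\le k<r$. Form the column $\Psi_0$ in the same way from the seven tensor product wavelets. It generates an orthonormal basis of multiplicity $r$, and

$$\hat\Phi_0^\sharp\hat\Phi_0\approx1,\qquad\hat\Psi_0\approx0.$$

The Fourier transform of the column $(\sqrt8\,\Phi_0(2x-\nu))_\nu$ is $p(\zeta)\otimes\hat\Phi_0(\zeta/2)$. So the two-scale relations read

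$$\begin{pmatrix}\hat\Phi_0(\zeta)\\\hat\Psi_0(\zeta)\end{pmatrix}=W_0(\zeta)\big(p(\zeta)\otimes\hat\Phi_0(\zeta/2)\big),\tag{5.2}$$

where $W_0$ is a real unitary trigonometric polynomial. The deformation above takes $W_0$ through such matrices, with entire dependence on the parameter, to a constant permutation matrix $\Pi$. Indeed, the trivial filter bank only relabels the fine-scale indices $\{0,\dots,2r-1\}\times\{0,1\}^2$.

**Lemma 5.1.** *There is an admissible map $F:T\to\mathbb C^r$ with $F\approx\hat\Phi_0$ and the following property. For each $\varepsilon>0$ there is a real, periodic, unitary holomorphic matrix $W$ on $T$ such that $\|W-W_0\|\le\varepsilon\varrho^K$ on $\mathbb R^3$ and*

$$W(\zeta)\big(p(\zeta)\otimes F(\zeta/2)\big)=(F(\zeta),0),\qquad\zeta\in\mathcal C\cap T.\tag{5.3}$$

*Proof.* Take $F$ from Proposition 4.2. A constant orthogonal matrix makes $F(0)=\hat\Phi_0(0)$. Applying (4.5) with the germ $y=\hat\Phi_0(\hat\Phi_0^\sharp\hat\Phi_0)^{-1/2}$, we arrange that $F\approx\hat\Phi_0$.

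Let $v,w$ be as in Proposition 4.3, and put $u=W_0v$. By (5.2), $u\approx w$. Moreover, $u$ is connected to $W_0w$, and hence to $\Pi w$. Since $w$ has a zero component, $\Pi w=Ow$ for some $O\in SO(8r)$. So $u$ is connected to $w$. Take $W=GW_0$, with $G$ from Proposition 4.4. □

The wavelets are now defined by a cascade iteration.

---

**CASCADE**

*Input:* the column $\Phi_0$ and the matrix $W$ of Lemma 5.1.

*Output:* $r$ scaling functions $\Phi$ and $7r$ wavelets $\Psi$.

1. For $y\in\mathbb C^r$, let $H(\zeta)y$ and $H'(\zeta)y$ be the first $r$ and the last $7r$ components of $W(\zeta)(p(\zeta)\otimes y)$.
2. For $n=0,1,\dots$ set $\hat\Phi_{n+1}(\zeta):=H(\zeta)\hat\Phi_n(\zeta/2)$.
3. Set $\Phi:=\lim_n\Phi_n$ and $\hat\Psi(\zeta):=H'(\zeta)\hat\Phi(\zeta/2)$.

---

**Theorem 5.2.** *For small $\varepsilon$, the iteration converges in the Sobolev space $H^s(\mathbb R^3)$, and $\Psi\in H^s$ generates a real orthonormal wavelet basis. The function $\hat\Psi$ is holomorphic in $T$, bounded on $\overline{T_{b'}}$, and zero on $\mathcal C\cap T$. It is $O(|\xi|^K)$ at the origin.*

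*Proof. Convergence.* Define the subdivision operator $S$ on $\ell_2(\mathbb Z^3;\mathbb C^r)$ by inserting the recursion:

$$\sum_mc(m)^T\Phi_{n+1}(x-m)=\sum_m(Sc)(m)^T\sqrt8\,\Phi_n(2x-m).$$

Let $S_0$ be the corresponding operator for $W_0$. We identify vector sequences with scalar sequences through $(m,k)\mapsto Dm+ke_1$. In scalar form,

$$\widehat{S_0c}(\omega)=\sqrt8\;m_0(\omega_1)m_0(\omega_2)m_0(\omega_3)\,\hat c(2\omega).$$

Introduce the seminorm

$$[c]^2=\frac1{(2\pi)^3}\sum_{i=1}^3\int_{[0,2\pi]^3}\sin^{2K}(\omega_i/2)\,|\hat c(\omega)|^2d\omega\le3\|c\|^2.$$

For $y\le1/2$ we use $|m_0|\le1$. For $y\ge1/2$ we use $P(y)\le(2y)^{2K}P(1/2)\le(4y)^{2K}$ and $4y^2(1-y)\le16/27$. In both cases, for $\omega\in\mathbb R$,

$$\sin^{2K}(\omega/2)\,|m_0(\omega)|^2\le(16/27)^K\sin^{2K}\omega.$$

Averaging the integrand over the shifts $\pi\{0,1\}^3$ now gives $[S_0c]^2\le2(16/27)^K[c]^2$.

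The polyphase components of $(S-S_0)c$ are obtained from the vector symbol of $c$ by the transpose of the first $r$ rows of $W-W_0$. The multiplier $\varrho(\xi)^K$ becomes $\varrho(D\omega)^K\le r^K\varrho(\omega)^K$ in scalar form. Hence

$$\|(S-S_0)c\|\le C\varepsilon[c],$$

with $C$ depending only on $K$ and $r$. Since $2(16/27)^K<(4/5)^{2K}$, we obtain $[Sc]\le(4/5)^K[c]$ for small $\varepsilon$.

Put $\mathcal E_nc=\sum_mc(m)^T8^{n/2}\Phi_0(2^n\cdot-m)$. Then $\mathcal E_n=\mathcal E_{n+1}S_0$ and $\|\mathcal E_nc\|_{H^s}\le C2^{ns}\|c\|$. The components of $\Phi_n$ are $\mathcal E_nS^n\delta$, where $\delta$ is a unit impulse. So those of $\Phi_{n+1}-\Phi_n$ are $\mathcal E_{n+1}(S-S_0)S^n\delta$, and

$$\|\Phi_{n+1}-\Phi_n\|_{H^s}\le C\varepsilon\big(2^{1/4}\cdot\tfrac45\big)^{Kn}.$$

This is summable. Thus $\Phi$ and $\Psi$ lie in $H^s$, and they are real.

*Behavior in the tube.* We have $\|H\|\le1$ on $\mathbb R^3$, and $H$ is $4\pi\mathbb Z^3$-periodic. Hence $\|H(\zeta)\|\le1+C|\operatorname{Im}\zeta|$ on each closed subtube of $T$. The products $H(\zeta)\cdots H(2^{1-n}\zeta)$, and with them the functions $\hat\Phi_n$, are uniformly bounded there. By Montel's theorem and the convergence on $\mathbb R^3$, the $\hat\Phi_n$ converge locally uniformly to a holomorphic extension of $\hat\Phi$, which is bounded on closed subtubes. So $\hat\Psi$ is holomorphic and bounded on closed subtubes as well.

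On the cone, (5.3) gives

$$F(\zeta)-\hat\Phi_n(\zeta)=H(\zeta)\cdots H(2^{1-n}\zeta)\,(F-\hat\Phi_0)(2^{-n}\zeta)\longrightarrow0.$$

Thus $\hat\Phi=F$ on $\mathcal C\cap T$. The last $7r$ rows of (5.3) then give $\hat\Psi=0$ there.

For real $\xi$ we have

$$|\hat\Phi_{n+1}-\hat\Phi_0|(\xi)\le\varepsilon|\xi|^K+|\hat\Phi_n-\hat\Phi_0|(\xi/2).$$

Hence $|\hat\Phi-\hat\Phi_0|\le2\varepsilon|\xi|^K$, and so $\hat\Psi=O(|\xi|^K)$.

*The basis property.* Since $W$ is unitary on $\mathbb R^3$, each $\Phi_n$ has orthonormal integer translates, and so does $\Phi$. Let $\mathcal V_j$ be the closed span of the components of $\Phi(2^j\cdot-m)$, $m\in\mathbb Z^3$. Unitarity also shows that $\mathcal V_0\subset\mathcal V_1$, and that the translates of $\Psi$ are an orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$. Finally, $\hat\Phi$ is continuous and $|\hat\Phi(0)|=1$. By the standard argument of [4, Section 5.3], summed over the $r$ components, the $\mathcal V_j$ have trivial intersection and dense union. □

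*Proof of Theorem 3.1(ii).* Let $\psi$ be a component of $\Psi$, and put $\hat\theta=-\hat\psi/Q$. Since $dQ\ne0$ on $\mathcal C\setminus\{0\}$, this quotient is holomorphic in $T\setminus\{0\}$, and hence in $T$ by Hartogs' theorem. It is bounded on $\overline{T_{b'}}$, because $|Q|\ge1$ there outside a compact set. Thus $\theta\in H^s$ and $\psi=\Delta\theta$, and (2.2) gives $E\psi=\nabla\theta$.

By the Paley-Wiener theorem, $e^{\eta\cdot x}\theta$ has the Fourier transform $\hat\theta(\cdot+i\eta)$. These functions are therefore bounded in $H^{-2}$ for $|\eta|\le b'$. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ near $0$. Taking $\eta=b'x/|x|$, we get

$$\|\chi(\cdot-x)\theta\|_{H^{-2}}\le Ce^{-b'|x|},\qquad\|\chi(\cdot-x)\theta\|_{H^s}\le C.$$

Interpolation and (5.1) give $\|\chi(\cdot-x)\theta\|_{H^{\beta+4}}\le Ce^{-a|x|}$. The embedding $H^{\beta+4}\subset C^{\beta+2}$ yields the pointwise bounds. The moments of $\psi$ vanish up to degree $K-1\ge d^*$ by Theorem 5.2. □

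## 6 Limits to the Compressibility of the Biot-Savart Operator

We return to the matrix (2.1). Below the threshold, the estimate of [6, Theorem 6.2] improves beyond every power of $2^{-|\lambda|}$ in the interior of $V_0$. Note that an orthonormal basis of $L_2(\mathbb R^3)$, restricted to $V_0$, is a tight frame. It satisfies the stability inequalities [6, (4.4)] with both constants equal to $1$.

**Theorem 6.1.** *Let $0<a<a_r$ and $\beta\in\mathbb N$. There is an orthonormal wavelet basis of multiplicity $r$ and class $C^\beta$, with $e^{a|x|}\psi^\gamma\in L_1$, such that*

$$|\mathcal M_{(\lambda,\ell),(\lambda',\ell')}|\le CN\,2^{3(|\lambda|+|\lambda'|)/2}\exp\big(-a\,(2^{|\lambda|}\delta_\lambda+2^{|\lambda'|}\delta_{\lambda'})\big)$$

*whenever $|\lambda|,|\lambda'|\ge0$ and $y_\lambda,y_{\lambda'}\in V_0$. Here $\delta_\lambda=\operatorname{dist}(y_\lambda,\partial V_0)$. Neither the basis nor $C$ depends on $V_0$ or on the sensors.*

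*Proof.* Apply Theorem 3.1(ii) with a rate $a'\in(a,a_r)$, and let $j=|\lambda|$. Since $|x_k-y_\lambda|\ge\delta_\lambda$,

$$\Big|\int_{\mathbb R^3}h_{\ell,k}\psi_\lambda\,dy\Big|\le\mu_0|E\psi_\lambda(x_k)|\le C2^{j/2}e^{-a2^j\delta_\lambda}.$$

The integral over the complement of $V_0$ is at most

$$C2^{3j/2}e^{-a2^j\delta_\lambda}\int_{\mathbb R^3}\frac{e^{-(a'-a)|y-y_\lambda|}}{|x_k-y|^2}\,dy\le C2^{3j/2}e^{-a2^j\delta_\lambda}.$$

Insert these bounds in (2.1). □

At the threshold this improvement is no longer possible. Define the *harmonic order* $n^*$ as the least degree of a harmonic polynomial which is not orthogonal to all the $\psi^\gamma$. Vanishing moments up to degree $d^*$ imply $n^*\ge d^*+1$.

**Theorem 6.2.** *Consider a wavelet pair of multiplicity $r$ with $e^{a_r|x|}\psi^\gamma\in L_1$ and $e^{a_r|x|}\tilde\psi^\gamma\in L_1$ for all $\gamma$.*

*(i) The harmonic order is finite.*

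*(ii) Fix any sensor array and a closed ball $\mathcal K\subset V_0$. There are $c,C>0$ such that, for indices of nonnegative level with $y_\lambda,y_{\lambda'}\in\mathcal K$,*

$$|\mathcal M_{(\lambda,\ell),(\lambda',\ell')}|\le C\,2^{-(|\lambda|+|\lambda'|)(3/2+n^*)}.$$

*On every sufficiently high level $j$, at least $c\,8^j$ of the corresponding diagonal entries exceed $c\,2^{-2j(3/2+n^*)}$.*

*(iii) Suppose that, for each $\gamma$, the functions $\psi^\gamma$ and $\tilde\psi^\gamma$ are supported in a common ball of radius $L$. With $\varkappa=\sum_\gamma\|\psi^\gamma\|_1\|\tilde\psi^\gamma\|_1$, we have*

$$n^*\le\max\big\{4a_rL,\ 8\log(3(r+1)\varkappa)\big\}.$$

*Proof.* (i) Let $\zeta\in\mathcal C\cap\overline{T_{a_r}}$. The powers $(\zeta\cdot x)^m$ are harmonic, and $|\zeta\cdot x|\le a_r|x|$ by (2.3). If $n^*=\infty$, termwise integration of the exponential series gives $\hat\psi^\gamma(\zeta)=0$. This contradicts Lemma 3.3.

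(ii) The function $h_{\ell,k}$ is harmonic away from $x_k$, and so are its homogeneous Taylor terms. The function $\mathbf 1_{V_0}h_{\ell,k}$ differs from its Taylor polynomial of degree $n^*$ at $y_\lambda$ by at most $C|y-y_\lambda|^{n^*+1}$. This holds for all $y\in\mathbb R^3$, uniformly in $y_\lambda\in\mathcal K$. Therefore

$$A_{\ell,k}\psi_\lambda=2^{-j(3/2+n^*)}\Big(\big(P_\gamma(\partial)h_{\ell,k}\big)(y_\lambda)+O(2^{-j})\Big),\qquad P_\gamma(\zeta)=\frac1{n^*!}\int(\zeta\cdot x)^{n^*}\psi^\gamma dx.\tag{6.1}$$

This proves the upper bound.

The powers $(\zeta\cdot x)^{n^*}$ with $\zeta\in\mathcal C$ span the homogeneous harmonic polynomials of degree $n^*$. Hence some $P_\gamma$ is not divisible by $Q$. Choose $\ell$ with $\mathbf b=e_\ell\times\mathbf e(x_1)\ne0$, and observe that

$$h_{\ell,1}(y)=\frac{\mu_0}{4\pi}\,\mathbf b\cdot\nabla_y|x_1-y|^{-1}.$$

If $P_\gamma(\partial)h_{\ell,1}$ vanished on $\mathcal K$, then by analyticity it would be a distribution supported at $x_1$. Taking Fourier transforms, $P_\gamma(\xi)(\mathbf b\cdot\xi)/Q(\xi)$ would be a polynomial. This is impossible, since $Q$ is irreducible.

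So $|P_\gamma(\partial)h_{\ell,1}|$ is bounded below on a smaller ball, which contains at least $c\,8^j$ points $y_\lambda$ for large $j$. The diagonal entries of (2.1) are sums of squares, and (6.1) gives the lower bound.

(iii) Suppose that $n=n^*>4a_rL$, and let $z$ be the center of the ball belonging to $\gamma$. At the points of Lemma 3.3, expansion around $z$ gives

$$\big|e^{i2^{-j}\zeta^{(k)}\cdot z}\,\hat\psi^\gamma(2^{-j}\zeta^{(k)})\big|\le\|\psi^\gamma\|_1\sum_{m\ge n}\frac{(2^{-j}n/4)^m}{m!}\le\frac43\,2^{-j}\Big(\frac e4\Big)^n\|\psi^\gamma\|_1$$

and

$$\big|e^{i2^{-j}\overline{\zeta^{(l)}}\cdot z}\,\hat{\tilde\psi}{}^\gamma\big(2^{-j}\overline{\zeta^{(l)}}\big)\big|\le e^{n/4}\|\tilde\psi^\gamma\|_1.$$

The moduli of the two exponential factors have product $1$, because aliases have the same imaginary part. Since $\log4-5/4>1/8$, every entry of (3.1) has modulus at most $3\varkappa e^{-n/8}$. The matrix has order $r+1$ and the eigenvalue $1$. Hence $1\le3(r+1)\varkappa e^{-n/8}$. □

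For an orthonormal basis with seven generators we have $\varkappa\le28\pi L^3/3$, and (iii) becomes

$$n^*\le4\pi L\qquad(L\ge8).$$

Tensor product Daubechies wavelets with $n$ vanishing moments are supported in balls of radius $L=\sqrt3\,(n-1/2)$. For $n\ge6$, no orthonormal basis with seven generators and the same support radius, separable or not, has harmonic order above $22n$. A count of parameters does not reveal this limit: filters of this size have on the order of $L^3$ coefficients, while harmonic order $n$ imposes only $n^2$ conditions on each wavelet.

**Remark.** The localization of the dual basis cannot be omitted from the lower bounds. The Laplacians of Daubechies wavelets of high order generate a Riesz basis of $L_2(\mathbb R^3)$, a system of vaguelettes [5]. Its elements and their fields have compact support, but its dual is not exponentially localized.

**Remark.** Theorems 3.1(ii) and 6.1 are existence results for the decay rate. The use of Cartan's Theorem B leaves the constants $C$ unquantified. We do not claim that these bases outperform the wavelets of [6] at the resolutions used in practice.
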